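# How far least squares prediction can be improved in polynomial errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural polynomial errors-in-variables (EIV) model of degree $k\ge2$ is studied, with a normal latent covariate, a normal measurement error and reliability ratio $K$. The ordinary least squares (OLS) predictor is known to be consistent there. We determine how much of its excess mean squared error can be removed. For a normal equation error and fixed $K$, the largest ratio of the asymptotic risk of OLS to the local asymptotic minimax risk has exact order $k^{-3}(2+K^{-1/2})^{2k}$. This ratio is at most 3 in the quadratic model, and it is unbounded as $K\to0$ in every higher degree. The extremal examples are Hermite polynomials with a small equation error. Near them, a gain of the same order is possible when the error law is unknown but symmetric, and an exponential gain when it is entirely unknown. Optimal weighting does not close the gap: for $K\ge1/2$, the corresponding ratio for the quasi-score predictor is $(3/K)^k$, up to factors polynomial in $k$.

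## 1 Introduction

Let a response $y$ depend polynomially on a latent covariate $\xi$, of which only the surrogate $x=\xi+\delta$ is seen. From i.i.d. observations $(x_i,y_i)$, $i=1,\dots,n$, and a new value $x_0$, one has to predict $y_0$. The best predictor is $g(x_0)$, where $g(x)=\mathbf E[y\mid x]$. Replacing $g$ by an estimator $\hat g_n$ increases the mean squared error by
$$L_n=\int(\hat g_n-g)^2\,dP_x .$$
If $nL_n$ converges in distribution, we call the mean of its limit the *asymptotic risk*.

Kukush and Senko [10] proved that, for normal $\xi$ and $\delta$, the polynomial OLS fit of $y$ on $x$ converges to $g$. They concluded that consistent estimators of the regression parameters are not needed for prediction, provided the new subject is measured like the old ones. Their argument concerns consistency, and it leaves open how much accuracy is lost by ignoring the EIV structure.

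We answer this question. Let the equation error be normal, and let $\mathcal I_k(K)$ be the largest ratio of the OLS risk to the local asymptotic minimax risk, among models of degree $k\ge2$ with reliability ratio $K=\operatorname{Var}\xi/\operatorname{Var}x$. Theorems 1 and 2 give, with absolute constants,
$$c\,(1-K)\,\Lambda_k(K)\le\mathcal I_k(K)\le C\,\Lambda_k(K),\qquad
\Lambda_k(K):=\frac{K^2\,(2+K^{-1/2})^{2k}}{(1+k^2K)\,(1+k(1-K))}.\tag{1}$$
The bounds match, uniformly in both arguments, when $K$ is bounded away from 1. The loss also persists as $K\to1$: the lower limit of $\mathcal I_k(K)$ exceeds $8$, $43$ and $246$ for $k=3,4,5$.

The lower bound in (1) comes from the normalized Hermite polynomial of degree $k$. For fixed $K$, large $k$ and an equation error that is sufficiently small (depending on $k$ and $K$), the risks in this example are as follows.

| Predictor | Asymptotic risk |
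|---|---|
| OLS | of order $(1+2\sqrt K)^{2k}/k$ |
| Optimally weighted least squares, $K\ge1/2$ | $3^{k+O(\log k)}$ |
| Section 3, error law unknown | at most $1+o(1)$ |
| Section 3, error law unknown and symmetric | $O(k^2K^k)$ |
| Local minimax bound, normal error | of order $k^2K^k$ |

The reason is that a small equation error makes the $k-1$ critical values of the regression polynomial almost observable. Only five parameters then remain to be estimated, whatever the degree.

The closest earlier work compares estimators of the regression parameters. The quasi-score (QS) estimator is more efficient than the corrected score estimator [13], and it is optimal within a wide class of estimating equations linear in $y$ [9]. Section 4 shows that it can still be exponentially far from efficient. Jiang and Ma [8] construct locally efficient prediction intervals and report numerical gains from using the EIV structure. Rates for nonparametric prediction are given in [2], and for high-dimensional linear prediction in [3]. We know of no earlier determination of the worst-case loss of OLS or QS in the polynomial model.

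Our construction uses three existing ideas. Singularities of a density can be located unusually precisely [7]. The characteristic function of the equation error can be cancelled from suitable moment equations [12]. The phase of a characteristic function is unaffected by symmetric noise [4, 11].

Section 2 bounds the possible improvement on OLS, and Section 3 constructs predictors that achieve it. Section 4 treats weighted least squares, and Section 5 concludes.

Throughout, $c,C$ are positive absolute constants, and $c_K,C_K$ depend on $K$ only. The symbols $\asymp$ and $\asymp_K$ denote the corresponding two-sided bounds, and $\|\cdot\|$ is the $L_2$ norm of a random variable. The Hermite polynomials $h_j$ are orthonormal for $\mathcal N(0,1)$ and satisfy
$$h_j'=\sqrt j\,h_{j-1},\qquad xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad
h_l^2=\sum_{r=0}^l\binom lr\binom{2r}r^{1/2}h_{2r}.\tag{2}$$

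## 2 Lower bound for the prediction risk

### 2.1 Model and main assumptions

Consider the model
$$y=\beta_0+\beta_1\xi+\dots+\beta_k\xi^k+e,\qquad x=\xi+\delta .$$
It is the polynomial model of [10] with a nondifferential error and no additional covariates. The following conditions are always assumed.

**(a)** The variables $\xi\sim\mathcal N(\mu,\sigma_\xi^2)$, $\delta\sim\mathcal N(0,\sigma_\delta^2)$ and $e$ are independent, and $\sigma_\xi,\sigma_\delta>0$.

**(b)** $\mathbf Ee=0$ and $\sigma^2:=\mathbf Ee^2<\infty$.

**(c)** The degree $k\ge2$ is known, $\beta_k\ne0$, and all parameters are unknown.

Some statements also need the condition

**(d)** The error $e$ is normal and $\sigma>0$.

Put $\zeta=(\xi-\mu)/\sigma_\xi$, write $y=f(\zeta)+e$, and denote
$$\rho=\sqrt K,\qquad s=\sqrt{1-K},\qquad \tau=(1-K)/K .$$
Apart from the law of $e$, the model has the $(k+4)$-dimensional parameter $\vartheta=(f,\mu,\sigma_x,\rho)$.

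An affine change of $x$ does not alter the risks. Hence we take $x\sim\mathcal N(0,1)$ at the parameter value under study. Then $\zeta=\rho x+sw$, where $w\sim\mathcal N(0,1)$ is independent of $x$. The operator $T\chi(x)=\mathbf E[\chi(\zeta)\mid x]$ satisfies $Th_j=\rho^jh_j$, and $g=Tf$.

### 2.2 Regression of $y$ on $x$

Let $D=\sum_{j=0}^kh_j^2$. Introduce the quadratic forms
$$W(g)=\sum_{j=1}^k\frac{\tau^j}{j!}\,\mathbf E\big[D(x)\,g^{(j)}(x)^2\big],\qquad
B(g)=\tau\|g'\|^2+\tau\|xg'\|^2+\frac{\tau^2}2\|g''\|^2 .$$

**Lemma 1.** *The conditional variance of the response is*
$$v(x):=\operatorname{Var}(y\mid x)=\sigma^2+\sum_{j=1}^k\frac{\tau^j}{j!}\,g^{(j)}(x)^2,\tag{3}$$
*and the OLS predictor has asymptotic risk $R_{\rm OLS}=(k+1)\sigma^2+W(g)$.*

*Proof.* Gaussian integration by parts gives
$$\mathbf E[f(\rho x+sw)h_j(w)\mid x]=\frac{s^j}{\sqrt{j!}}\,Tf^{(j)}(x)=\frac{\tau^{j/2}}{\sqrt{j!}}\,g^{(j)}(x).\tag{4}$$
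Parseval's identity in $w$ yields (3).

In the basis $\mathbf h=(h_0,\dots,h_k)^T$ the sample Gram matrix tends to the identity. Hence the OLS coefficients are asymptotically normal with covariance matrix $\mathbf E[v\,\mathbf h\mathbf h^T]$. Its trace is $\mathbf E[vD]$. ∎

### 2.3 Information bound

Assume (d). The law of $(\xi,x,y)$ is a smooth normal regression model. Differentiability in quadratic mean passes to the observed pair $(x,y)$, whose score is the conditional expectation of the complete-data score [16, Lemma 25.34].

The Fisher information for $(\vartheta,\sigma^2)$ is nonsingular (cf. [5] for identifiability). Indeed, $\mu,\sigma_x,g$ and $v$ are smooth functions of finitely many moments of $(x,y)$. By (3), the coefficient of $x^{2k-2}$ in $v$ determines $\tau$, and then $\sigma^2$ and $f=T^{-1}g$ are determined smoothly. A direction with zero score leaves all moments unchanged to first order, so it is the zero direction.

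Let $V$ be the Cramér–Rao matrix for the coefficients of $g$ in the basis $\mathbf h$, and put $R^*=\operatorname{tr}V$. For every sequence of predictors, the local asymptotic minimax theorem [16, Theorem 8.11] gives
$$\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{|u|\le M}\ n\,\mathbf E_{(\vartheta,\sigma^2)+u/\sqrt n}\,L_n\ \ge\ R^* .$$
This covers non-polynomial predictors as well. Restrict the integral in $L_n$ to $[-a,a]$, where the perturbed densities of $x$ are uniformly equivalent to the standard normal one. Project $\hat g_n$ onto the polynomials of degree at most $k$ in the corresponding $L_2$ space, apply the theorem, and let $a\to\infty$.

We define $\mathcal I_k(K)=\sup R_{\rm OLS}/R^*$, where the supremum is over all models satisfying (a)–(d) with the given $k$ and $K$.

**Lemma 2.** *Under* (d), $\ R^*\ge B(g)+\sigma^2\sum_{j=0}^kK^j$.

*Proof.* Keep the law of $x$ fixed. Let $f$ vary, together with the intercept, slope and residual variance of the normal regression of $\zeta$ on $x$. After $\zeta$ is standardized again, this is a smooth family inside our model.

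Its complete-data scores have the orthonormal basis
$$w,\qquad xw,\qquad h_2(w),\qquad e\,h_j(\zeta)/\sigma\quad(0\le j\le k).$$
By (4), the corresponding derivatives $\dot g_i$ of $g$ are
$$\sqrt\tau\,g',\qquad\sqrt\tau\,xg',\qquad\tau g''/\sqrt2,\qquad\sigma\rho^jh_j\quad(0\le j\le k).$$

The Cramér–Rao bound for a linear functional $\ell(g)$ is the supremum over directions of $\ell(\dot g)^2/\|\text{score}\|^2$. Conditioning on $(x,y)$ does not increase the norm of a score. Taking the direction with coordinates $\ell(\dot g_i)$, we see that the bound is at least $\sum_i\ell(\dot g_i)^2$. Summing over the Hermite coefficients $\ell$ gives $R^*\ge\sum_i\|\dot g_i\|^2$. ∎

### 2.4 The largest possible improvement

By (2),
$$M_l:=\mathbf E[Dh_l^2]=\sum_{r=0}^l\binom lr\binom{k+1}{r+1}\binom{2r}r,\qquad
W(h_i)=\sum_{j=1}^i\binom ij\tau^jM_{i-j}.\tag{5}$$
Put
$$A=\frac{W(h_k)}{k^2\tau(1+\tau)} .$$

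**Lemma 3.** *We have* (i) $M_{l-1}\le M_l/2$ *for* $1\le l\le k$; (ii) $A\ge(k+1)/4$; (iii) $A\asymp\Lambda_k(K)$.

*Proof.* (i) Let $m_r$ be the terms of $M_l$. The ratio of consecutive values of $m_r/\binom lr^2$ is
$$\frac{k-r}{l-r}\cdot\frac{4r+2}{r+2}\ge1 .$$
Hence $m_r\le m_{l-r}$ for $r\le l/2$, and $M_{l-1}=\sum_r(1-r/l)\,m_r\le M_l/2$.

(ii) The terms $j=1,2$ in (5) give $A\ge M_{k-2}/(2k)$. By (i), $M_{k-2}\ge2^{k-2}(k+1)\ge k(k+1)/2$.

(iii) Since $1+\tau=1/K$, summation over $j$ in (5) gives
$$W(h_k)=\sum_{r=0}^k\binom kr\binom{k+1}{r+1}\binom{2r}r\,(K^{r-k}-1).$$
Let $X$ be binomial with parameters $k$ and $p=2\rho/(1+2\rho)<2/3$, and let $\pi_r=\mathbf P(X=r)$. Using $\binom{2r}r\asymp4^r(r+1)^{-1/2}$, we obtain
$$W(h_k)\asymp k\,(2+1/\rho)^{2k}\,\Sigma,\qquad\Sigma:=\sum_r\pi_r^2\,(r+1)^{-3/2}(1-K^{k-r}).$$
We claim that $\Sigma\asymp(1-K^k)(1+kp)^{-2}$.

For the upper bound, use $\max_r\pi_r\le C(1+kp)^{-1/2}$. Also $\mathbf E[(X+1)(X+2)]^{-1}\le(kp)^{-2}$, so Jensen's inequality gives $\mathbf E(X+1)^{-3/2}\le C(1+kp)^{-3/2}$.

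For the lower bound, keep only those $r$ with $r\le3k/4$ and $|r-kp|\le5\sqrt{kp}$. By the Markov and Chebyshev inequalities their total probability is at least $1/9-1/25$. There are at most $1+10\sqrt{kp}$ of them. Each satisfies $r+1\le C(1+kp)$ and $1-K^{k-r}\ge(1-K^k)/4$. The Cauchy–Schwarz inequality now proves the claim.

It remains to note that
$$(1+kp)^2\asymp1+k^2K,\qquad\tau(1+\tau)=\frac{1-K}{K^2},\qquad\frac{1-K^k}{1-K}\asymp\frac k{1+k(1-K)}.\qquad∎$$

**Theorem 1.** *Under* (a)–(d), $R^*\ge c\,R_{\rm OLS}/\Lambda_k(K)$. *If $k=2$, then $R^*\ge R_{\rm OLS}/3$.*

*Proof.* Write $g=\sum c_ih_i$, $xg'=\sum d_ih_i$ and $B=B(g)$. By (2),
$$d_i=ic_i+\sqrt{(i+1)(i+2)}\,c_{i+2}.$$
Thus $i|c_i|\le|d_i|+(i+2)|c_{i+2}|$, and iteration gives $i^2c_i^2\le(k-i+1)\|xg'\|^2$. For $i\ge2$ we also have $i^2c_i^2\le2\|g''\|^2$. Therefore
$$\tau(1+\tau)\,i^2c_i^2\le(k-i+5)B,\qquad2\le i\le k .$$

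Since $\binom ij\le\frac ik\binom kj$ for $j\ge1$, relation (5) and Lemma 3(i) give $W(h_i)\le\frac ik2^{i-k}W(h_k)$. As $k/i\le k-i+1$, it follows that
$$c_i^2W(h_i)\le(k-i+5)^2\,2^{i-k}AB,\qquad2\le i\le k .$$
Moreover, $W(h_0)=0$, and $c_1^2W(h_1)=(k+1)\tau c_1^2\le4AB$ by Lemma 3(ii).

The triangle inequality for the seminorm $W^{1/2}$ yields $W(g)\le CAB$. By Lemmas 1–3,
$$R_{\rm OLS}\le CA(B+\sigma^2)\le C\Lambda_k(K)R^* .$$

For $k=2$, direct computation gives
$$W(g)=\tau(3c_1^2+18c_2^2)+3\tau^2c_2^2,\qquad B=\tau(2c_1^2+8c_2^2)+\tau^2c_2^2 .$$
Hence $R_{\rm OLS}\le3(B+\sigma^2)\le3R^*$. ∎

## 3 Prediction based on critical values

### 3.1 Construction of the predictor

Fix $\vartheta_0$ such that $f'$ has $k-1$ distinct real zeros $z_1,\dots,z_{k-1}$. Let $P_0$ be the law of $(x,y)$ at $\vartheta_0$ with $e=0$. Dots denote directional derivatives at this point.

Keep $f$ fixed and vary the bivariate normal law of $(x,\zeta)$. The scores form the five-dimensional space $\mathcal S$ of functions
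$$S=S_0(x)+b_1w+b_2xw+b_3(w^2-1),\qquad S_0\in\operatorname{span}(h_1,h_2).$$
Standardizing $\zeta$ again replaces $f$ by $f(a+b\,\cdot)$, so that $\dot f=(\dot a+\dot b\zeta)f'$. These are exactly the polynomials of degree at most $k$ that vanish at every $z_j$. We may thus identify
$$\mathcal S=\{\dot\vartheta:\ \dot f(z_1)=\dots=\dot f(z_{k-1})=0\}.\tag{6}$$
Along $S$, a moment $\mathbf E\psi(x,y)$ has derivative $\langle\psi,S\rangle:=\mathbf E[\psi S]$. By (4), the derivative of $g$ is
$$\dot g_S=\mathbf E[f(\zeta)(S-S_0)\mid x]=\sqrt\tau\,(b_1+b_2x)\,g'+\tau b_3\,g''.\tag{7}$$

We need five statistics to estimate these five directions. Consider finitely many moments $\mathbf E[p(x)\exp(\mathrm ity)]$, with polynomials $p$ and real $t$. Let $\Gamma$ be a smooth $\mathbb R^5$-valued function of them, defined near their values under $P_0$. We call $\Gamma$ a *pilot* if its derivative $\dot\Gamma:\mathcal S\to\mathbb R^5$ is invertible. A pilot is *invariant* if, where defined, it is unchanged when an independent variable (possibly a constant) is added to $y$.

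Let $\hat\Gamma$ be computed from sample moments, and let $(Z,Z_0)$ be the normal limit of $\sqrt n\,(\hat\Gamma-\Gamma,\ \bar y-\mathbf Ey)$ under $P_0$. Put $S_\Gamma=\dot\Gamma^{-1}Z$, which is a random element of $\mathcal S$.

**Lemma 4.** *Let $\Gamma$ be a pilot and $\varepsilon>0$. Choose one of the following classes of error laws, with the associated random polynomial $G$:*

1. *normal laws, with $G=\dot g_{S_\Gamma}$;*
2. *symmetric laws, provided $\Gamma$ is invariant, with $G=\dot g_{S_\Gamma}$;*
3. *all laws satisfying* (b)*, provided $\Gamma$ is invariant, with $G=\dot g_{S_\Gamma}-\langle y,S_\Gamma\rangle+Z_0$.*

*Then there exist a predictor $\hat g_n$, a neighborhood $U$ of $\vartheta_0$ and $\sigma_0>0$ with the following property. For all $\vartheta\in U$ and all laws of the class with $\sigma\le\sigma_0$, the coefficients of $\sqrt n(\hat g_n-g)$ have a centered normal limit, whose covariance matrix is within $\varepsilon$ of that of $G$. Under* (d) *this limiting covariance matrix dominates $V$. The predictor is strongly consistent in every model satisfying* (a)–(c).

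*Proof.* For any polynomial $P$, as $t\to\infty$,
$$\mathbf E\big[P(\zeta)\exp(\mathrm itf(\zeta))\big]=t^{-1/2}\sum_{j=1}^{k-1}\kappa_jP(z_j)\exp(\mathrm itf(z_j))+O(t^{-1}),\tag{8}$$
where the $\kappa_j\ne0$ do not depend on $P$. Near the nondegenerate critical points this is the stationary phase formula [14, Chapter VIII, §1]. The rest of the line contributes $O(t^{-1})$ by one integration by parts.

Choose polynomials $P_j$ with $P_j(z_j)=1$ and $P_j(z_l)=0$ for $l\ne j$. Put $p_j=T^{-1}P_j$, so that $\mathbf E[p_j(x)\mid\zeta]=P_j(\zeta)$ at $\vartheta_0$. Define
$$m_j=\mathbf E[p_j(x)\exp(\mathrm ity)],\qquad\Phi_j=t^{-1}\arg m_j,$$
using a smooth branch of the argument near the value under $P_0$.

By (8), $|m_j|\sim|\kappa_j|t^{-1/2}$ under $P_0$. The polynomial $\mathbf E[p_j(x)\mid\zeta]$ depends smoothly on $\vartheta$, and
$$\dot m_j=\mathbf E\big[(\dot P_j+\mathrm itP_j\dot f)\exp(\mathrm itf)\big].$$
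Applying (8) again, we get
$$\dot m_j/m_j=\mathrm it\,\dot f(z_j)+O(t^{1/2}),\qquad\text{so that}\qquad\dot\Phi_j\to\dot f(z_j).\tag{9}$$
The sample version of $\Phi_j$ has asymptotic variance under $P_0$ at most
$$\frac{\mathbf Ep_j(x)^2}{t^2|m_j|^2}=O(t^{-1}).\tag{10}$$

*Symmetric laws.* For $\sigma<1/t$, the factor $\mathbf E\exp(\mathrm ite)$ is real and positive. Hence $F=(\Phi_1,\dots,\Phi_{k-1},\Gamma)$ depends on $\vartheta$ only. By (6) and (9), its derivative tends to an invertible map as $t\to\infty$. By (10), the asymptotic covariance matrix of its sample version $\hat F$ tends to that of $(0,Z)$. The preimage of $(0,Z)$ under the limiting derivative is $S_\Gamma$.

*Normal laws.* A moment with frequency $t'$ is now multiplied by $\exp(-\sigma^2t'^2/2)$, an expression that is smooth for all real values of $\sigma^2$. Add $\sigma^2$ to the parameters, and add $\Phi_0=-2t^{-2}\log|m_1|$ to $F$. By (9), $\dot\Phi_0$ tends to the derivative of $\sigma^2$. The sample version of $\Phi_0$ has asymptotic variance $O(t^{-3})$. The limiting derivative of $F$ is again invertible, and the preimage is again $S_\Gamma$.

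*All laws.* Take $F=(\Phi_2-\Phi_1,\dots,\Phi_{k-1}-\Phi_1,\ \Gamma,\ \mathbf Ey)$. For small $\sigma$ the law of $e$ cancels. The first $k-2$ limiting derivatives vanish exactly when all $\dot f(z_j)$ equal one constant $b_0$. By (6), such a direction is the sum of some $S\in\mathcal S$ and a shift of $f$ by $b_0$. By invariance, the remaining derivatives are $\dot\Gamma(S)$ and $b_0+\langle y,S\rangle$. So the limiting derivative is invertible, and the preimage of $(0,Z,Z_0)$ changes $g$ by $G$.

In each case fix $t$ large. Estimate the parameters by applying the local inverse of $F$ to $\hat F$, and substitute them into $g$. By the delta method, the limiting covariance under $P_0$ is within $\varepsilon/2$ of that of $G$. The means and covariances of the finitely many functions being averaged converge to their $P_0$-values as $(\vartheta,\sigma)\to(\vartheta_0,0)$, uniformly in the law of $e$. This gives $U$ and $\sigma_0$.

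The predictor is a smooth function of sample means that returns $g$ at the population means. Under (d), differentiating this identity shows that the covariance of its influence function with any score equals $\dot g$. The Cauchy–Schwarz inequality then shows that its covariance dominates $V$.

Finally, use OLS instead whenever the construction is undefined, or its coefficients differ from the OLS coefficients by more than $n^{-1/4}$. In the models just considered, this happens with probability tending to zero. The modified predictor inherits strong consistency from OLS [10, Theorem 4]. ∎

### 3.2 Normal equation error

For $S\in\mathcal S$ put $\alpha=(s\rho b_1,\ s\rho b_2,\ s\rho b_2+s^2b_3)$. From (2) and (7),
$$\mathbf E[h_m(\zeta)(S-S_0)\mid x]=\rho^{m-2}\Big(\alpha_1\sqrt m\,h_{m-1}+\alpha_2m\,h_m+\alpha_3\sqrt{m(m-1)}\,h_{m-2}\Big).\tag{11}$$
In particular,
$$\|\dot g_S\|^2\le k^2K^{k-2}|\alpha|^2\qquad\text{when }f=h_k .\tag{12}$$

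**Lemma 5.** *Let $f$ be even or odd, and put $\chi_m(t)=\mathbf E[h_m(\zeta)\cos(tf(\zeta))]$. Then $\chi_2(t)\ne0$ for some $t$. For any such $t$,*
$$\Gamma=\big(\mathbf Eh_1(x),\ \mathbf Eh_2(x),\ \mathbf E[h_j(x)\cos ty],\ j=0,1,2\big)$$
*is a pilot, and $\mathbf E|\alpha(S_\Gamma)|^2\le C\chi_2(t)^{-4}$.*

*Proof.* The function $\chi_2$ is the cosine transform of the signed measure $E\mapsto\mathbf E[h_2(\zeta);\,|f(\zeta)|\in E]$ on $[0,\infty)$. This measure gives positive mass to $(M,\infty)$ for large $M$. Hence $\chi_2\not\equiv0$.

Let $\Delta=|\dot\Gamma(S)|$. The first two coordinates give $\|S_0\|\le\Delta$. Therefore
$$\big|\mathbf E[h_j(x)\cos(ty)(S-S_0)]\big|\le2\Delta,\qquad j=0,1,2 .$$
The function $\cos(tf)$ is even, so by (11) these three expectations equal
$$\sqrt2\,\chi_2\alpha_3,\qquad\sqrt2\,\chi_2\alpha_1,\qquad2\chi_2\alpha_2+\sqrt{12}\,K\chi_4\alpha_3 .$$
Since $|\chi_m|\le1$, we get $|\alpha|\le C\chi_2^{-2}\Delta$. In particular, $\dot\Gamma$ is injective. Each of the five averaged functions has second moment at most 1, so $\mathbf E|Z|^2\le5$. ∎

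To make this bound uniform in the degree, we use the classical formula [15, (8.22.8)]
$$(\pi k/2)^{1/4}h_k(z)=\exp(z^2/4)\cos(\sqrt k\,z-k\pi/2)+o(1),\qquad k\to\infty,$$
which holds locally uniformly in $z$. Fix $a>0$ and put $t_k=a(\pi k/2)^{1/4}$. Averaging over the rapidly varying phase gives, for every polynomial $P$,
$$\mathbf E\big[P(\zeta)\exp(\mathrm it_kh_k(\zeta))\big]\to\mathbf E[P(\zeta)\,\omega_a(\zeta)],\qquad\omega_a(z):=J_0\big(a\exp(z^2/4)\big),\tag{13}$$
where $J_0$ is the Bessel function.

**Theorem 2.** *Assume* (a)–(d) *and let $f=h_k$. Then*
$$\limsup_{\sigma\to0}R^*\le Ck^2K^{k-2},\qquad\liminf_{\sigma\to0}\frac{R_{\rm OLS}}{R^*}\ge c\,(1-K)\Lambda_k(K).$$
*Together with Theorem 1, this proves* (1). *Moreover,*
$$\liminf_{K\to1}\mathcal I_k(K)\ge\frac{M_{k-1}}{2k},$$
*and the right side equals $9/4$, $26/3$, $345/8$, $1233/5$ for $k=2,3,4,5$.*

*Proof.* The polynomial $h_k'=\sqrt k\,h_{k-1}$ has $k-1$ distinct real zeros, so Section 3.1 applies. The Laplace transform of $J_0$ gives
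$$\int_0^\infty\exp(-a)\,\mathbf E[h_2(\zeta)\omega_a(\zeta)]\,da=\mathbf E\Big[h_2(\zeta)\big(1+\exp(\zeta^2/2)\big)^{-1/2}\Big].$$
The right side is negative, being the covariance of an increasing and a decreasing function of $\zeta^2$. Hence $\mathbf E[h_2\omega_a]\ne0$ for some $a$.

By (13), $|\chi_2(t_k)|$ is bounded away from zero for large $k$. Lemma 5 supplies a suitable $t$ for each of the finitely many other degrees. Thus, for every $k\ge2$, there is $t$ with $|\chi_2(t)|\ge c$, and this choice does not involve $K$. Lemmas 4 and 5 and inequality (12) prove the first assertion.

The second follows from Lemma 3(iii), because $g=\rho^kh_k$ and
$$R_{\rm OLS}\ge K^kW(h_k)=k^2K^{k-2}(1-K)A.\tag{14}$$

Now fix $k$ and let $K\to1$. Under $P_0$,
$$\frac{y-f(x)}{s f'(x)}\to w\quad\text{a.s.}$$
Let $S_1,\dots,S_5$ be the orthonormal basis $x,\ h_2(x),\ w,\ xw,\ h_2(w)$ of $\mathcal S$. Approximating each $S_i$ by a bounded continuous function of $(x,w)$, we see that its distance from $L_2(P_0)$ tends to zero.

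The functions $p(x)\cos ty$ and $p(x)\sin ty$ span a dense subspace of $L_2(P_0)$, by the uniqueness theorem for Fourier transforms and the normality of $x$. So, given $\eta>0$ and $K$ close to 1, there are $\psi_i$ in this span with $\|\psi_i-S_i\|\le\eta$.

The pilot $\Gamma=(\mathbf E\psi_i)_{i\le5}$ has derivative and covariance matrix both equal to $I_5+O(\eta)$. By Lemma 4,
$$\limsup_{\sigma\to0}R^*\le(1+O(\eta))\sum_i\|\dot g_{S_i}\|^2=(1+O(\eta))\,B(g).$$
Finally, $W(h_k)\sim k\tau M_{k-1}$ and $B(h_k)\sim2k^2\tau$ as $\tau\to0$. The numerical values come from (5). ∎

### 3.3 Equation error of unknown distribution

In [10] the law of $e$ is unspecified. The gain does not rest on knowing it.

**Theorem 3.** *Fix $K\in(0,1)$ and let $k$ be sufficiently large. Let $\vartheta_0$ have reliability ratio $K$ and $f=h_k$. There exist a neighborhood $U$ of $\vartheta_0$, a number $\sigma_0>0$ and two predictors, strongly consistent under* (a)–(c), *whose asymptotic risks $R_1,R_2$ satisfy the following for all $\vartheta\in U$ and $\sigma\le\sigma_0$:*
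$$R_1\le1+C_Kk^2K^k\quad\text{for every error law},\qquad R_2\le C_Kk^2K^k\quad\text{for every symmetric error law}.$$
*In the same models, $R_{\rm OLS}\asymp_K(1+2\sqrt K)^{2k}/k$.*

*Proof.* The order of $R_{\rm OLS}$ follows from Lemmas 1 and 3 by continuity. It remains to find an invariant pilot whose accuracy is uniform in $k$.

Choose $a>0$ so small that $\omega=\omega_a$ has $\mathbf E\omega(\zeta)\ne0$. The functionals $\mathbf Eh_1(x)$, $\mathbf Eh_2(x)$ and
$$\gamma_j=\operatorname{Re}\frac{\mathbf E[h_j(x)\exp(\mathrm it_ky)]}{\mathbf E\exp(\mathrm it_ky)},\qquad j\ge1,$$
are invariant. By (13), the asymptotic variance of each sample version is bounded as $k\to\infty$. Also by (13), the derivative of $\gamma_j$ along $S\in\mathcal S$ tends to
$$\ell_j(S)=\frac{\mathbf E[h_j(x)\,\omega(\zeta)(S-\lambda)]}{\mathbf E\omega},\qquad\lambda=\frac{\mathbf E[\omega S]}{\mathbf E\omega}.$$

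We show that $S_0=0$ and $\ell_j(S)=0$ for all $j$ imply $S=0$. These conditions give $\mathbf E[\omega(\zeta)(S-\lambda)\mid x]=0$. The functions $\omega'$ and $\omega''$ are $O((1+z^2)\exp(z^2/2))$, and the conditional variance of $\zeta$ is $s^2<1$. We may therefore integrate by parts in $w$. Using also $\rho x\,T\omega'=T(z\omega')-s^2T\omega''$, we obtain
$$T\big((a_1+a_2z)\,\omega'+a_3\omega''-\lambda\omega\big)=0,$$
where
$$a_1=sb_1,\qquad a_2=sb_2/\rho,\qquad a_3=s^2b_3-s^3b_2/\rho .$$
By uniqueness of the Laplace transform, the function in brackets vanishes identically.

The function $\omega$ has infinitely many zeros $z\ne0$. At each of them $\omega'(z)\ne0$, and Bessel's equation gives $\omega''(z)=\omega'(z)/z$. Thus $a_1+a_2z+a_3/z=0$ at infinitely many points. Hence $a_1=a_2=a_3=0$, and $S=0$.

Consequently three of the $\gamma_j$, with indices independent of $k$, together with $\mathbf Eh_1(x)$ and $\mathbf Eh_2(x)$, have an invertible limiting derivative on $\mathcal S$. For large $k$ they form an invariant pilot with $\mathbf E|\alpha(S_\Gamma)|^2\le C_K$. Case 2 of Lemma 4 and (12) give the bound on $R_2$.

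For $k\ge3$, the response $y=h_k(\zeta)$ under $P_0$ is orthogonal to $\mathcal S$, and $\dot g_S$ has mean zero by (11). In case 3 of Lemma 4 we therefore have $\|G\|^2=\|\dot g_{S_\Gamma}\|^2+Z_0^2$, with $\mathbf EZ_0^2=1$. This gives the bound on $R_1$. ∎

The order of $R_2$ is optimal in the local minimax sense. Indeed, normal laws are symmetric, and Lemma 2 gives $R^*\ge2\tau k^2K^k$ at $\vartheta_0$.

### 3.4 Prediction at a given point

Theorem 1 averages over the new covariate. Conditionally on $x_0$, no finite bound on the loss of OLS exists once $k\ge3$.

**Theorem 4.** *Assume* (a)–(d). *For every $k\ge3$ and $K\in(0,1)$ there is a polynomial $f$ with the following property. At $x_0=\mu$, the ratio of the asymptotic variance of the OLS predictor to the Cramér–Rao bound for $g(x_0)$ tends to infinity as $\sigma\to0$.*

*Proof.* Take $f(z)=h_k(z/s)$. Its critical points are real and distinct, and $g(x)=(\rho x/s)^k/\sqrt{k!}$. Thus $g'(0)=g''(0)=0$, and (7) gives $\dot g_S(0)=0$ for all $S\in\mathcal S$. By Lemmas 4 and 5, the Cramér–Rao bound at $x_0=0$ tends to zero.

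By (3), the OLS variance satisfies
$$\mathbf E\big[v(x)\,(\mathbf h(0)^T\mathbf h(x))^2\big]\ge\inf v\ge\tau^k\,(g^{(k)})^2/k!=1.\qquad∎$$

## 4 Prediction by weighted least squares

The regression of $y$ on $x$ is heteroskedastic, as noted in [10], so weighting is the natural remedy. Among estimating equations of the form $\sum_i\mathbf a(x_i)(y_i-g(x_i))=0$, the best is the QS equation, which is least squares with weights $1/v(x_i)$; see [9]. We allow it the true $v$. Its asymptotic risk is
$$R_{\rm QS}=\operatorname{tr}\big(\mathbf E[\mathbf h\mathbf h^T/v]\big)^{-1}.$$

**Theorem 5.** *Assume* (a)–(c), *fix $K$, and let $k$ be sufficiently large.*

(i) *If $f=h_k$, then for every error law and every $\lambda\in(0,1]$,*
$$c_Kk^{-7/2}\,9^{k\min(K,1/2)}\le R_{\rm QS}\le C_\lambda(1+\sigma^2)\big[(1+2\lambda)(1-2K+2K/\lambda)\big]^k,$$
*where $C_\lambda$ depends on $\lambda$ only.*

(ii) *With the supremum over all models satisfying* (d) *with the given $k$ and $K$,*
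$$c_Kk^{-11/2}\big(9^{\min(K,1/2)}/K\big)^k\le\sup\frac{R_{\rm QS}}{R^*}\le C_K\,k\,(3/K)^k .$$

*Proof.* (i) By (4) and Parseval's identity,
$$T(h_i^2)=\sum_{l=0}^i\binom ilK^l(1-K)^{i-l}h_l^2.\tag{15}$$
For $f=h_k$, the function $v-\sigma^2$ is this sum with $i=k$ and with the term $l=k$ omitted.

Put $l=\lfloor Kk\rfloor$. Stirling's formula gives $v\ge c_Kk^{-1/2}(h_{l-1}^2+h_l^2+h_{l+1}^2)$. The Christoffel–Darboux identity
$$\sum_{j=0}^lh_j^2=(l+1)h_l^2-\sqrt{l(l+1)}\,h_{l-1}h_{l+1}$$
then shows that $h_m^2\le C_Kk^{3/2}v$ for all $m\le l$.

Take $m=\min(l,\lfloor k/2\rfloor)$ and $p=h_m^2$. Then $\deg p\le k$ and $\mathbf E[p^2/v]\le C_Kk^{3/2}$. By (2), the bound $\binom{2r}r\ge4^r/(2m+1)$ and the Cauchy–Schwarz inequality,
$$\|p\|^2=\sum_{r=0}^m\binom mr^2\binom{2r}r\ge\frac{9^m}{(m+1)(2m+1)} .$$
Since $R_{\rm QS}\ge\|p\|^2/\mathbf E[p^2/v]$, the lower bound follows.

For the upper bound, suppose that $v\le H\exp(\lambda x^2/2)$ for a constant $H$. The polynomials $(1+\lambda)^{1/4}h_j(\sqrt{1+\lambda}\,x)$ are orthonormal for the inner product $\mathbf E[pq\exp(-\lambda x^2/2)]$. The multiplication formula for Hermite polynomials and the multinomial theorem give
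$$\big\|h_j(\sqrt{1+\lambda}\,x)\big\|^2=\sum_r\frac{j!}{r!^2(j-2r)!}\Big(\frac\lambda2\Big)^{2r}(1+\lambda)^{j-2r}\le(1+2\lambda)^j .$$
Hence
$$R_{\rm QS}\le H\sqrt{1+\lambda}\,\sum_{j=0}^k(1+2\lambda)^j\le C_\lambda H(1+2\lambda)^k.\tag{16}$$

For $\lambda<1$, use Mehler's formula [1, Chapter 6]
$$\sum_{l\ge0}r^lh_l(x)^2=(1-r^2)^{-1/2}\exp\frac{rx^2}{1+r}$$
with $r=\lambda/(2-\lambda)$. It gives $h_l^2\le C_\lambda(2/\lambda-1)^l\exp(\lambda x^2/2)$. For $\lambda=1$ the same bound is the inequality $h_l^2\le\exp(x^2/2)$ of [6]. By (15), we may take $H=C_\lambda(1+\sigma^2)(1-2K+2K/\lambda)^k$.

(ii) The lower bound follows from (i) and Theorem 2. For arbitrary $f$, the Cauchy–Schwarz inequality and (15) give
$$v\le\sigma^2+\operatorname{Var}f(\zeta)\sum_{i=1}^kT(h_i^2)\le k\operatorname{Var}(y)\exp(x^2/2).$$
By (16), $R_{\rm QS}\le Ck3^k\operatorname{Var}y$. On the other hand, Lemma 2 gives
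$$R^*\ge\sigma^2+\tau\|g'\|^2\ge(1-K)K^{k-1}\operatorname{Var}y.\qquad∎$$

**Remark.** With $\lambda=\sqrt K$, the base of the upper bound in (i) is $(1+2\sqrt K)(1+2\sqrt K-2K)$, which is less than $(1+2\sqrt K)^2$. By (14), OLS therefore loses a factor exponential in $k$ at $f=h_k$ for every $K$ and every fixed error law. A small equation error is needed only for the larger gains of Section 3.

## 5 Conclusion

In the polynomial model with normal errors, no predictor improves on the asymptotic risk of OLS by more than a factor $C\Lambda_k(K)$ in the local minimax sense. This factor is attained, up to a constant, when $K$ is bounded away from 1. The recommendation of [10] thus costs at most a factor 3 in the quadratic model. From degree 3 on, its cost has no bound independent of $K$, and it grows exponentially with the degree. Optimal weights remove only part of this cost, whereas consistent estimators of all model parameters remove it up to a constant in the extremal examples.

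These results compare excess errors of order $1/n$, with $n\to\infty$ taken first. The predictors of Section 3 are tuned to a neighborhood in the parameter space, and we have not estimated $\sigma_0$ or the sample size they require. Three questions remain open: whether the factor $1-K$ in (1) can be removed, the exact worst case when the error law is entirely unknown, and the exact base for QS when $K<1/2$.
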